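# Rewinding SGD Dynamics in Neural Networks: Ordered Samples and Initialization from the Teacher-Orthogonal Complement

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-layer network is trained by online stochastic gradient descent (SGD) in the proportional limit, the weights orthogonal to the teacher fill with gradient noise. Demir and Doğan showed that synthetic Gaussians can replace this noise without changing the test error. We prove that the true noise is a decodable record of the training run. Consider a sigmoidal network with fixed output weights, trained for one pass over $T\asymp n$ samples in dimension $n$, with a step size on the critical scale. Once the width exceeds a constant multiple of $T$, the final complement alone determines, to any prescribed accuracy, the inputs and labels (up to a sign symmetry of the model), **the order in which they were presented**, and **the unknown random initialization**. Linear width is also necessary. The proof shows that each sample makes the cloud of neurons non-Gaussian in one plane, which later samples displace. The variance injected by SGD orders these planes in time, and the displacement can then be undone. The result is information-theoretic: our decoder is not efficient.

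## 1 Introduction

High-dimensional theories of SGD work by averaging over the data. Order-parameter equations [2, 3, 4] and mean-field limits [5] describe the trained network through a deterministic evolution in which no individual sample appears. Demir and Doğan [1] carry this program to the *complement matrix*, the part of the first layer orthogonal to the teacher. Their Decomposed Dynamics drives the complement by a drift and fresh Gaussian noise, and reproduces the test error of SGD. In that description the complement is a source of variance.

Yet the complement holds almost all the parameters, and its actual increments are built from the training samples. This raises a question that the test error cannot answer:

*How much of the training run is still present in the complement when training ends?*

There are reasons to expect very little. Each sample is used once and moves each neuron by $O(n^{-1/2})$. That displacement is added to an unknown initial vector of unit length. It then passes through order $n$ further nonlinear updates, whose total noise is of order one.

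We show that the ordered data and the starting point can nevertheless be recovered. The method reverses the conditioning of [1]: we fix the data and average over the initial position of a neuron. This again gives a drift and an injected covariance, but now both are attached to individual samples.

We make three contributions.

1. We determine the law of a trained neuron, given the data, in all directions at once. Its non-Gaussian part is a sum of explicit planar terms, one per sample (Lemma 3.3).
2. We prove that this law identifies the *ordered, labelled* data stream (Proposition 3.4). The order follows from a maximum principle for the injected variance.
3. We deduce that width $O(T)$ suffices to recover the stream and the initialization from the final weights (Theorem 3.1). At width $o(T)$, no estimate correlates with the inputs (Proposition 3.5).

**Related work —** Existing reconstruction guarantees start from a gradient at known weights [8], a displacement from known weights or known features [7, 9, 11], or a stationarity condition [10, 12]. These objects are symmetric in the samples, so they carry no order. The closest work is by Iurada et al. [9]. They propose that reconstruction becomes possible once the parameter count exceeds the number of samples times the dimension, and support this with theorems for random features. We prove that scaling, without logarithmic factors, for a trained first layer with unknown initialization. Appendix A gives further comparisons and credits.

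**Notation —** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $X^\circ=X-\mathbb EX$. Samples are indexed by $\{0,\dots,T-1\}$. The letter $K$ denotes constants that depend only on those in A1–A5, and never on $n$, $k$ or the target accuracy. We set $\varepsilon_n=n^{-1/3}$, and $G$ is a scalar standard Gaussian.

## 2 Problem setting

**Student and training —** The network is $\hat y(x)=\frac1k\sum_{i=1}^k a_i\sigma(f_i^\top x)$, and $F\in\mathbb R^{k\times n}$ has rows $f_i$. One pass of SGD on the squared loss gives
$$f_{i,t+1}=f_{i,t}-\frac{\eta_f}{k}\,e_t\,a_i\,\sigma'(f_{i,t}^\top x_t)\,x_t,\qquad e_t=\hat y_t(x_t)-y_t .$$

**Observation —** Let $\Xi\in\mathbb R^{n\times k_\star}$ be deterministic with orthonormal columns, where $k_\star\ge0$ is fixed, and let $P_\perp=I-\Xi\Xi^\top$. The decoder receives $a$, $P_\perp$ and $F_T^\perp=F_TP_\perp$. It knows $\sigma$ and the constants below. If $\Xi$ spans the teacher subspace, it sees only the complement. If $k_\star=0$, it sees the released network and knows nothing about the teacher.

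### 2.1 Assumptions

- **A1.** The pairs $(x_t,y_t)$ are i.i.d. with $x_t\sim\mathcal N(0,I_n)$.
- **A2.** $|y_t|\le y_{\max}$, and given $x_t$ the label has a density bounded by a constant.
- **A3.** $\sigma\in C^3$ is odd, $\sigma,\dots,\sigma'''$ are bounded, and $\sigma'$ is strictly decreasing on $[0,\infty)$.
- **A4.** $T=\lfloor\tau n\rfloor$ and $\eta_f=ck/n$, where $\tau,c>0$ are fixed and
$$c_*:=c\big[(y_{\max}+\|\sigma\|_\infty)\|\sigma''\|_\infty+\|\sigma'\|_\infty^2\big]<1 .$$
- **A5.** The $f_{i,0}\sim\mathcal N(0,I_n/n)$ are independent of each other and of the data. The $a_i\in\{\pm1\}$ are fixed.

**Discussion of assumptions —** A2 covers any bounded multi-index teacher with an arbitrarily small amount of uniform label noise. Some such condition is needed, because a sample with zero residual leaves no trace. A3 covers tanh, erf and arctan. It implies that $\sigma'$ is even, positive, and vanishes at infinity.

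A4 is the scaling of [1], with the usual requirement that the step be below the inverse smoothness of the loss. For tanh and $y_{\max}=1$ it allows any $c<0.39$. The horizon $\tau$ is arbitrary, and $c$ does not shrink with the target accuracy. Unlike [1], we do not train the second layer.

**The mean-field neuron —** Put $z_t=x_t/\sqrt n$ and $w_{i,t}=\sqrt n\,a_if_{i,t}$. Since $\sigma$ is odd,
$$w_{i,t+1}=w_{i,t}-ce_t\,\sigma'(\langle w_{i,t},z_t\rangle)z_t,\qquad e_t=\tfrac1k\textstyle\sum_i\sigma(\langle w_{i,t},z_t\rangle)-y_t. \tag{1}$$
To a *stream* $S=(z_t,y_t)_{t<T}$ we associate a neuron started at $w_0=g\sim\mathcal N(0,I_n)$:
$$h_t=\langle w_t,z_t\rangle,\qquad b_t=c\,(y_t-\mathbb E\sigma(h_t)),\qquad w_{t+1}=w_t+b_t\sigma'(h_t)z_t . \tag{2}$$
Unless stated otherwise, $\mathbb E$ averages over $g$ with the stream fixed. Write $\Phi_S(g)=w_T$, and let $\rho_S$ be the law of $w_T^\circ$.

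Replacing any pair $(z_t,y_t)$ by $(-z_t,-y_t)$ changes neither trajectory. These signs therefore cannot be recovered.

**A derived event —** Appendix B defines *regular* streams by explicit inequalities that do not involve the law of the labels. Lemma B.2 shows that the training stream is regular with probability $1-o(1)$. For a regular stream, $\Phi_S$ is a bijection of $\mathbb R^n$, and both it and its inverse are $K$-Lipschitz.

## 3 Theoretical results

### 3.1 Recovery of the training run

For laws $\rho,\rho'$ on $\mathbb R^n$, let $\mathsf d(\rho,\rho')$ be the supremum, over unit vectors $u\in\mathrm{range}(P_\perp)$, of the Lévy distance between their marginals along $u$. Let $\hat\rho$ be the empirical law of the observed vectors $\tilde w_i=P_\perp(w_{i,T}-\frac1k\sum_jw_{j,T})$.

The decoder chooses a regular stream $S'=(z'_t,y'_t)$ that minimizes $\mathsf d(\rho_{S'},\hat\rho)$ to within $\sqrt{n/k}$. The objective is continuous, so a measurable choice can be made from a countable dense set. The outputs are
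$$x'_t=\sqrt n\,z'_t,\qquad y'_t,\qquad f'_{i,0}=\frac{a_i}{\sqrt n}\,\Phi_{S'}^{-1}\big(\tilde w_i+\mathbb E\Phi_{S'}(g)\big).$$

**Theorem 3.1 (SGD can be rewound at linear width).** *Assume A1–A5. For every $\delta>0$ there is $\alpha_0<\infty$ such that the following holds whenever $k\ge\alpha_0n$. With probability $1-o(1)$, there are a permutation $\pi$ and signs $\varsigma_t\in\{\pm1\}$ with*
$$\frac1T\sum_{t<T}\left[\frac{|x'_{\pi(t)}-\varsigma_tx_t|^2}{n}+|y'_{\pi(t)}-\varsigma_ty_t|^2+\frac{|\pi(t)-t|}{T}\right]+\frac{\|F_0'-F_0\|_F^2}{k}\le\delta .$$

The four terms measure the errors in the inputs, the labels, the order and the initialization.

*Proof sketch.* The empirical law is within $K\sqrt{n/k}$ of $\rho_S$, so $\rho_{S'}$ is close to $\rho_S$. Proposition 3.4 then applies. The full proof is in Appendix G.

### 3.2 Geometry of the trained neurons given the data

Let $C_t=\mathrm{Cov}(w_t)$, $\mu_t=\mathbb Eh_t$, $\kappa_t^2=\mathrm{Var}\,h_t$ and $\lambda_t=\mathbb E\sigma''(h_t)$. Split each update into a linear drift and a nonlinear residual:
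$$A_t=I+b_t\lambda_tz_tz_t^\top,\qquad N_t=\sigma'(h_t)^\circ-\lambda_th_t^\circ,\qquad \nu_t=\mathrm{Var}\,N_t .$$
Then $w^\circ_{t+1}=A_tw_t^\circ+b_tN_tz_t$. Let $\Psi_{t,s}=A_{t-1}\cdots A_s$ and $\Psi_t=\Psi_{T,t}$, and define
$$v_t=b_t\Psi_{t+1}z_t,\qquad \zeta_t=\Psi_tC_tz_t/\kappa_t,\qquad p_t=\Psi_t^{-\top}z_t,\qquad B_t=\Psi_tC_t\Psi_t^\top .$$
These satisfy the exact identities
$$\Psi_tw_t^\circ=\Psi_0g+\sum_{s<t}v_sN_s,\qquad B_tp_t=\kappa_t\zeta_t,\qquad\langle p_t,\zeta_t\rangle=\kappa_t . \tag{3}$$
Thus $v_t$ is sample $t$ after transport by the later drift. We also use the averaged response vectors
$$v_t^*=b_t\,\mathbb E\Big[\frac{\partial w_T}{\partial w_{t+1}}\Big]z_t,\qquad \zeta_t^*=\mathrm{Cov}(w_T,h_t)/\kappa_t .$$

**Lemma 3.2 (Drift and injected variance).** *Regular streams satisfy the following.*

*(a) We have $K^{-1}I\preceq C_t,B_t\preceq KI$. The matrices $\Psi_{t,s}^{\pm1}$, and the matrices with rows $v_t$, $p_t$, $v_t^*$ or $\zeta_t^*$, have norm at most $K$.*

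*(b) The covariance of $(g,N_0,\dots,N_{T-1})$ is $\mathrm{diag}(I,\nu_0,\dots,\nu_{T-1})+E$, with $\|E\|_F\le K\varepsilon_n\sqrt n$.*

*(c) We have $\sum_t(|v_t^*-v_t|^2+|\zeta_t^*-\zeta_t|^2)\le K\varepsilon_n^2n$.*

*(d) For every $\delta>0$ there is $\eta>0$ such that, for large $n$, all but $\delta n$ indices are $\eta$-nondegenerate. This means that $|b_t|\ge\eta$, $|\mu_t|\le1/\eta$, $\nu_t\ge\eta$, and the parallelogram spanned by $v_t,\zeta_t$ has area at least $\eta$.*

*Proof.* See Appendix C.

Next define
$$N_{\mu,\kappa}(G)=\sigma'(\mu+\kappa G)^\circ-\kappa\,\mathbb E[\sigma''(\mu+\kappa G)]\,G,$$
$$\Lambda_{\mu,\kappa}(\beta,\gamma)=\log\mathbb E\,e^{\beta N_{\mu,\kappa}(G)+\gamma G}-\tfrac12\big(\beta^2\,\mathrm{Var}\,N_{\mu,\kappa}(G)+\gamma^2\big).$$
Both extend continuously by zero to $\mu=\pm\infty$. The function $\Lambda$ vanishes on $\beta=0$, and its derivatives up to order two vanish at the origin. Hence, for bounded $(\beta,\gamma)$ and uniformly in $\mu$ and $\kappa\in[K^{-1},K]$,
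$$|\Lambda_{\mu,\kappa}(\beta,\gamma)|=O\big(|\beta|(\beta^2+\gamma^2)\big). \tag{4}$$

**Lemma 3.3 (One non-Gaussian plane per sample).** *Uniformly over regular streams and over $u$ in any ball of fixed radius,*
$$\log\mathbb E\,e^{\langle u,w_T^\circ\rangle}-\tfrac12u^\top C_Tu=\sum_{t<T}\Lambda_{\mu_t,\kappa_t}\big(\langle u,v_t^*\rangle,\langle u,\zeta_t^*\rangle\big)+o(1).$$

*Proof sketch.* Only a few of the $\langle u,v_t^*\rangle$ can be large. After their residuals are subtracted, the projection has a small Hessian in $g$ and is therefore nearly Gaussian. See Appendix D.

A Gaussian model of the neurons sets this sum to zero, and so discards the information that our decoder uses.

### 3.3 Injected variance as an arrow of time

The planes contain the transported vectors $\Psi_tz_t$, rather than the samples themselves. The transport $\Psi_t$ depends on the later samples and on their order. Inputs and order must therefore be recovered together. Put $\varphi(g)=(b_t\sigma'(h_t)^\circ)_{t<T}$.

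**Proposition 3.4 (Identifiability of the ordered stream).** *Let $S,S'$ be regular streams along a sequence $n\to\infty$, with $\mathsf d(\rho_S,\rho_{S'})\to0$. Then there are permutations $\pi$ and signs $\varsigma_t$ with*
$$\sum_t\Big(|z'_{\pi(t)}-\varsigma_tz_t|^2+|y'_{\pi(t)}-\varsigma_ty_t|^2+|\pi(t)-t|/T\Big)=o(n).$$
*Suppose also that the empirical second-moment matrix of $(g_i,\varphi(g_i))_{i\le k}$ has norm at most $K$. Then $\frac1k\sum_i|\Phi_S^\circ(g_i)-\Phi_{S'}^\circ(g_i)|^2=o(n)$.*

*Proof sketch.* The decomposition in Lemma 3.3 is unique, which matches the planes of the two streams (Appendix E). By (3), $\zeta_t^\top B_t^{-1}\zeta_t=1$, and $B_t$ is approximately $C_T$ minus the variance injected from time $t$ onward. Enlarging the set of successors of $t$ would subtract too much. This forces the orders to agree, and a triangular linear system then gives the inputs (Appendix F).

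### 3.4 Necessity of linear width

**Proposition 3.5 (Lower bound).** *Assume A1–A5. Let $u_1,\dots,u_T$ be unit vectors computed from the full matrix $F_T$, possibly with knowledge of the teacher. With expectation over all randomness,*
$$\frac1T\sum_t\mathbb E\max_j\frac{\langle u_j,x_t\rangle^2}{n}\le K\,\frac kn+o(1).$$

*Proof.* See Appendix G.

The conclusion of Theorem 3.1 makes the left side at least $1-\delta-o(1)$. The width in that theorem is thus optimal up to a constant factor.

## 4 Conclusion

The same complement that acts as Gaussian noise on test inputs records which samples were seen, with which labels, in which order, and from which starting point. A constant number of parameters per input coordinate of the data set is enough. The injected covariance, which [1] links to variance inflation, is what reveals the order in our proof.

The result has limits. The decoder is an exhaustive search, and $\alpha_0$ comes from a compactness argument, so we give no rate in $\delta$. The proof does not cover a trained second layer, ReLU, noiseless labels, or steps too large to be invertible.

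## A Related Work

### A.1 Data Reconstruction

Haim et al. [6] reconstruct samples empirically from optimality conditions. Shen et al. [10] prove identifiability from such conditions for polynomial activations, and [12] studies stationary points of feature-learning networks under weight decay. The results of [7, 11] use the displacement from the initialization. Wang, Lee and Lei [8] decompose a tensor built from one gradient at known weights, for batches of size $\tilde O(n^{1/4})$. Their method is efficient, unlike ours.

The theorems of [9] use known random features, the span of the training features, and $\omega(Tn\log^2n)$ parameters. They exclude duplicate reconstructions for two samples. Maclaurin et al. [13] reverse SGD when the ordered data are given, and [14] reports empirically that activations encode training order. We know of no earlier theorem that recovers the order and the initialization from the final weights.

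### A.2 Sources of the Techniques

The split into drift and injected covariance adapts [1]. The coupling to independent neurons is the usual propagation-of-chaos construction [20, 5]. Identifying components through block-diagonal Hessians comes from independent component and subspace analysis [16, 17]. Recovering an order from non-Gaussianity or from variance constraints has precedents in causal discovery [18, 19].

## B Regular streams

### B.1 Gaussian tools

We use Gaussian concentration for Lipschitz functions and three further facts about a function $H$ of $g$ [15, 21, 22].

- **Poincaré inequality.** $\mathbb E|H^\circ|^p\le K\,\mathbb E|\nabla H|^p$ for $p=2,4$.
- **Covariance identity.** Let $g'=\theta g+\sqrt{1-\theta^2}\,\tilde g$, where $\theta\sim\mathrm{Unif}[0,1]$, $\tilde g\sim\mathcal N(0,I)$ and $g$ are independent. Then $\mathrm{Cov}(H_1,H_2)=\mathbb E\langle\nabla H_1(g'),\nabla H_2(g)\rangle$.
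- **Second-order Poincaré inequality** [15, Theorem 2.2]. For $H\in C^2$, the total variation distance from $H$ to the Gaussian with the same mean and variance is at most
$$2\sqrt5\,(\mathbb E|\nabla H|^4)^{1/4}(\mathbb E\|\nabla^2H\|^4)^{1/4}/\mathrm{Var}\,H. \tag{5}$$

### B.2 Deterministic stability

Let $Z$ have rows $z_t$, and let $L$ be the strictly lower triangular part of $ZZ^\top$. With $\psi_t=b_t\sigma'(h_t)$, recursion (2) reads
$$h=Zg+L\psi,\qquad w_T=g+Z^\top\psi .$$
Set $K_0=2/(1-c_*)$. The first regularity condition is:

**(R1)** $|y_t|\le y_{\max}$ and $\big||z_t|^2-1\big|\le\varepsilon_n$ for all $t$, and $\|Z\|+\|L\|+\sum_{s\ne t}\langle z_s,z_t\rangle^4\le K$. For a fixed partition of time into at most $K$ intervals, every diagonal block of $L$ has norm at most $1/(2K_0)$.

**Lemma B.1 (Stability).** *Assume (R1). Let $\xi,\xi_0,\phi$ be sequences of length $T$ in a Hilbert space, with $\xi=\xi_0+L\phi$ and $|\phi_t|\le K_0|\xi_t|+r_t$. Then $|\xi|+|\phi|\le K(|\xi_0|+|r|)$ in the $\ell^2$ norms.*

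*Proof.* On an interval $I$ of the partition,
$$|\phi_I|\le K_0|\xi_0|+K|\phi_{<I}|+\tfrac12|\phi_I|+|r| .$$
Absorb the third term and induct over the boundedly many intervals. ∎

For a diagonal matrix $D$ with $\|D\|\le K_0$, the lemma gives $\|(I-LD)^{-1}\|\le K$. Define
$$Y=(I-LD)^{-1}Z,\qquad R=(I-LD)^{-1}L,\qquad Q=(I+R^\top D)Z,$$
$$J_{t,s}=(I+D_{t-1}z_{t-1}z_{t-1}^\top)\cdots(I+D_sz_sz_s^\top).$$
Telescoping identifies the rows $Y_t=J_{t,0}^\top z_t$ and $Q_t=J_{T,t+1}z_t$. It also gives
$$R_{st}=\mathbf 1_{s>t}\langle z_s,J_{s,t+1}z_t\rangle,\qquad J_{T,0}=I+Z^\top DY .$$
The other $J_{t,s}$ are obtained by setting entries of $D$ to zero. So all these matrices have norm at most $K$. By the resolvent identity, they are $K$-Lipschitz in $D$ for the operator norm.

If $\|D\|\le c_*$ and $n$ is large, then $J_{t,s}^{-\top}$ is a product of the same type, with entries $-D_r/(1+D_r|z_r|^2)$ bounded by $K_0$. Hence $\|J_{t,s}^{-1}\|\le K$.

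From now on $D_t=b_t\sigma''(h_t(g))$ unless stated otherwise. Then $\nabla h_t=Y_t$ and $J_{t,s}=\partial w_t/\partial w_s$. Each step of (2) is the identity plus a contraction. So $\Phi_S$ is a bijection, and it and its inverse are $K$-Lipschitz.

Put $\omega_t=b_t\sigma'''(h_t)$. The differentials $dY=R\,dD\,Y$, $dR=R\,dD\,R$ and $dQ=R^\top dD\,Q$ give, for $u\in\mathbb R^n$ and $q\in\mathbb R^T$,
$$\nabla^2h_t=\sum_rR_{tr}\omega_rY_rY_r^\top,\qquad\nabla^2\langle u,w_T\rangle=\sum_r(Qu)_r\omega_rY_rY_r^\top, \tag{6}$$
$$\nabla(Rq)_s=\sum_rR_{sr}\omega_r(Rq)_rY_r,\qquad\nabla(Qu)_t=\sum_rR_{rt}\omega_r(Qu)_rY_r. \tag{7}$$

### B.3 Regularity holds with high probability

Define
$$\iota=\max_{s\ne t}\big(|R_{st}(g)|+|\langle Y_s(g'),Y_t(g)\rangle|\big),\qquad \bar b_t=-\frac{2\lambda_t\kappa_t^2}{\lambda_t^2\kappa_t^2+\nu_t},$$
with $\bar b_t=0$ if the denominator vanishes. A stream is *regular* if it satisfies (R1) and the following, for fixed and sufficiently large constants $K$.

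**(R2)** $\mathbb E\iota^4\le\varepsilon_n^4$. Moreover, each of $v_t^*,\zeta_t^*$ has inner product at most $\varepsilon_n$ in modulus with each column of $\Xi$, and with each of $v_s^*,\zeta_s^*$ for $s\ne t$.

**(R3)** $|z_t^\top C_t^jz_t-\frac1n\mathrm{Tr}\,C_t^j|\le\varepsilon_n$ for $j=1,2$ and all $t$, and
$$\sum_t\big(\mu_t^2+|b_t|^{-1/4}+|b_t-\bar b_t|^{-1/4}\big)\le Kn .$$

**(R4)** All but $\sqrt n$ indices $t$ satisfy $\sum_{s\ne t}\langle p_t,v_s\rangle^4\le K/n$ and
$$\#\{s<t:\sqrt n\,|\langle z_t,\Psi_{t,s+1}z_s\rangle|\le\eta\}\le K\eta n\qquad\text{for all }\eta\ge1/\log n .$$

These conditions are unchanged by sign flips of samples.

**Lemma B.2.** *The training stream is regular with probability $1-o(1)$.*

*Proof.* **(R1).** The bounds on $|z_t|$, $\|Z\|$ and the fourth powers are standard.

Split the restriction of $L$ to an interval $I$ dyadically. At scale $j$ it consists of blocks $Z_{I'}Z_{I''}^\top$ that occupy distinct rows and columns, where $I',I''$ are disjoint intervals of length at most $2^j$. Given $Z_{I''}$, the restriction of $\sqrt nZ_{I'}$ to the row space of $Z_{I''}$ is a standard Gaussian matrix of size at most $2^j\times2^j$. So with high probability every block has norm at most $K(2^{j/2}+\log n)/\sqrt n$.

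Summing over scales gives the bound $K(\sqrt{|I|}+\log^2n)/\sqrt n$. This bounds $\|L\|$. It also gives the block condition when $|I|/n$ is a small constant.

The bounds of Section B.2 and Lemma 3.2(a) use only (R1), and only for the samples on which the quantity depends. When we condition on samples other than $t$ below, we impose (R1) on those samples only. This leaves the law of sample $t$ unchanged.

**(R2).** Mark by $(t)$ the run of (2) with $b_t$ set to zero. Its neuron does not depend on sample $t$. In $L^2(g)$ we have $|\psi_r-\psi_r^{(t)}|\le c_*|h_r-h_r^{(t)}|$ for $r\ne t$, while $|\psi_t|\le K$. Lemma B.1 gives $|b-b^{(t)}|\le K$. A second application, at fixed $g$, gives $|w_r-w_r^{(t)}|\le K$ for every $g$ and $r$.

For $r>t$, the difference $h_r-h_r^{(t)}=\langle w_r-w_r^{(t)},z_r\rangle$ is therefore conditionally Gaussian with variance at most $K/n$. By Jensen's inequality, all $L^p$ norms of $b_r-b_r^{(t)}$ on (R1) are also $O(n^{-1/2})$. Hence, outside a joint event in $(S,g)$ of probability $O(n^{-10})$,
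$$\max_t\max_{r\ne t}|D_r-D_r^{(t)}|\le n^{-2/5}.$$

Let $\mathcal W$ be a product of at most four matrices $J_{r',r}$ or $J_{r',r}^\top$, evaluated at standard Gaussian points independent of $S$. Consider $z_t^\top\mathcal Wz_s$ with $s\ne t$. In each factor, isolate $I+D_tz_tz_t^\top$ if it occurs. Replace all other $D_r$ by $D_r^{(t)}$, at a cost $Kn^{-2/5}$.

Expanding leaves boundedly many terms. Each is a bounded scalar times $z_t^\top\mathcal W'z_s$, where $\mathcal W'z_s$ is bounded and independent of $z_t$. A Gaussian tail bound and a union bound show that all these expressions are at most $Kn^{-2/5}$, outside probability $O(n^{-10})$. The same holds with a column of $\Xi$ in place of $z_s$.

The entries of $\iota$ have this form. The inner products in (R2) are bounded multiples of expectations of this form, because
$$v_t^*=b_t\,\mathbb EJ_{T,t+1}z_t,\qquad\kappa_t\zeta_t^*=\mathbb E\,J_{T,0}(g')J_{t,0}(g)^\top z_t .$$
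All these quantities are bounded, so Markov's inequality over $S$ gives (R2).

**(R3).** The matrix $C_t$ is bounded and independent of $z_t$. The first claim is thus concentration of Gaussian quadratic forms.

Given the past, $\mu_t=\langle\mathbb Ew_t,z_t\rangle$ is Gaussian with bounded variance, since $|\mathbb Ew_t|\le K\sqrt n$. Given the past and $z_t$, the number $\bar b_t$ is fixed and $b_t$ has a bounded density. Each summand therefore has a bounded conditional second moment. Chebyshev's inequality for martingales gives the second claim.

**(R4).** Fix $t$. For $s<t$,
$$\langle p_t,v_s\rangle=b_s\langle z_t,\Psi_{t,s+1}z_s\rangle. \tag{8}$$
Given the past, the vector $(\sqrt n\langle z_t,\Psi_{t,s+1}z_s\rangle)_{s<t}$ is Gaussian. Its covariance is at most $KI$ and its variances are at least $1/K$. By concentration, its $\ell^4$ norm is at most $Kn^{1/4}$ outside probability $O(1/n)$.

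Bound the indicator of $[-\eta,\eta]$ by a $1/\eta$-Lipschitz function supported in $[-2\eta,2\eta]$. The resulting sum has mean at most $K\eta n$ and, by Poincaré, variance at most $Kn/\eta^2$. Apply Chebyshev's inequality for each dyadic $\eta$.

For $s>t$ we have $|\langle p_t,v_s\rangle|\le K|\langle\Psi_{s,t}^{-\top}z_t,z_s\rangle|$. The last inner product is Gaussian with variance at most $K/n$, given the samples before $s$. The martingale Chebyshev inequality bounds the sum of fourth powers by $K/n$, outside probability $O(1/n)$.

So each $t$ fails with probability at most $\mathrm{polylog}(n)/n$. Markov's inequality completes the proof. ∎

## C Proof of Lemma 3.2 (drift and injected variance)

Call $H$ *$t$-admissible* if
$$H=\text{const}+\langle u,g\rangle+\sum_{s<t}q_s\sigma'(h_s),\qquad|u|+|q|\le K .$$
This class contains $\langle u,w_t\rangle$, $\sum_{s\le t}q_sh_s$ and $\sum_{s<t}q_sN_s$ for unit $u,q$. By (6), an admissible function satisfies
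$$|\nabla H|\le K,\qquad\nabla^2H=\sum_{r<t}\tilde q_rY_rY_r^\top\quad\text{with }|\tilde q(g)|\le K. \tag{9}$$

**Part (a).** We use only (R1). Apply Section B.2 with the deterministic entries $d_t=b_t\lambda_t$. This bounds $\Psi_{t,s}^{\pm1}$ and the matrix with rows $v_t$. With entries $-d_t/(1+d_t|z_t|^2)$, it bounds the matrix with rows $\Psi_{t+1}^{-\top}z_t=(1+d_t|z_t|^2)p_t$. The Poincaré inequality gives $\|C_t\|,\|\mathrm{Cov}(w_T,h)\|\le K$, and $v_t^*=b_t\mathbb EQ_t$.

For the lower bound, let $H=\langle u,w_t\rangle$ with $|u|=1$. Then $|\nabla H|\ge1/K$, and $\|\nabla^2H\|_F\le K$ by (9). Cauchy–Schwarz in the Hermite expansion gives
$$(\mathbb E|\nabla H|^2)^2\le\mathrm{Var}(H)\,\big(\mathbb E|\nabla H|^2+\mathbb E\|\nabla^2H\|_F^2\big).$$
So $C_t\succeq I/K$. The bounds on $\kappa_t$, $\zeta_t^*$ and $B_t$ follow.

**Part (b).** For $t$-admissible $H$, the covariance identity gives
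$$\mathrm{Cov}(H,N_t)=\mathbb E[\sigma''(h_t)^\circ\,\Gamma],\qquad\Gamma=\langle\nabla H(g'),Y_t(g)\rangle .$$
At fixed $(\theta,\tilde g)$ we have
$$\nabla_g\Gamma=\nabla^2h_t(g)\nabla H(g')+\theta\,\nabla^2H(g')Y_t(g).$$
By (6) and (9), both terms have norm at most $K\iota$. The Poincaré inequality yields
$$|\mathrm{Cov}(H,N_t)|\le K\varepsilon_n. \tag{10}$$
Thus the covariance vector of $N_t$ with $(g,N_0,\dots,N_{t-1})$ has norm at most $K\varepsilon_n$. Sum the squares over $t$.

**Part (c).** Equation (3) and a telescoping of $J_{T,t+1}-\Psi_{t+1}$ give
$$\kappa_t(\zeta_t^*-\zeta_t)=\sum_{s\ge t}v_s\,\mathrm{Cov}(N_s,h_t),\qquad v_t^*-v_t=b_t\sum_{s>t}v_s\,\mathrm{Cov}(\sigma''(h_s),R_{st}).$$
Fix $s$. By (10), $\sum_{t\le s}\mathrm{Cov}(N_s,h_t)^2\le K\varepsilon_n^2$. By (7), $\mathrm{Var}\,(Rq)_s\le K\varepsilon_n^2$ for every unit $q$, so the second family of covariances obeys the same bound. Sum over $s$ and use the norm bound on the matrix with rows $v_s$.

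**Part (d).** By (5) and (6), each $h_t$ is within $K\varepsilon_n$ of $\mathcal N(\mu_t,\kappa_t^2)$ in total variation. The $h_t^\circ$ are uniformly sub-Gaussian. Therefore, uniformly in $t$,
$$\mathbb E\sigma(h_t),\ \ \mathbb E\sigma'(h_t),\ \ \lambda_t,\ \ \nu_t\ \text{ equal their values for }\mu_t+\kappa_tG,\text{ up to }o(1). \tag{11}$$
The Gaussian values are uniformly continuous in $(\mu,\kappa)$. Also $\mathrm{Var}\,N_{\mu,\kappa}>0$ for finite $\mu$, since $\sigma'$ is not affine.

By (R3), outside a set of $\delta n/4$ indices, $|\mu_t|$ is bounded above and $|b_t|$, $|b_t-\bar b_t|$, $\nu_t$ are bounded below, by constants depending on $\delta$.

For the area, let $\tilde C_t$ be the traceless part of $C_t$ and put $\Upsilon_t=\|\tilde C_t\|_F^2$. By (10), up to an error $O(\varepsilon_n)$ in nuclear norm,
$$\Delta_t:=C_{t+1}-C_t=A_tC_tA_t-C_t+b_t^2\nu_tz_tz_t^\top .$$
By (R3), $z_t^\top\tilde C_tz_t=O(\varepsilon_n)$ and $z_t^\top\tilde C_tC_tz_t=\Upsilon_t/n+O(\varepsilon_n)$. Hence $|\mathrm{Tr}(\tilde C_t\Delta_t)|\le K\Upsilon_t/n+K\varepsilon_n$. Moreover,
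$$z_t^\top\Delta_tz_t=j_t+O(\varepsilon_n),\qquad j_t:=(\lambda_t^2\kappa_t^2+\nu_t)\,b_t(b_t-\bar b_t).$$
Since $\Upsilon_{t+1}-\Upsilon_t=2\mathrm{Tr}(\tilde C_t\Delta_t)+\|\Delta_t\|_F^2-(\mathrm{Tr}\,\Delta_t)^2/n$, we obtain
$$\Upsilon_{t+1}\ge(1-K/n)\Upsilon_t+j_t^2-K\varepsilon_n .$$
Therefore $\Upsilon_t\ge K^{-1}\sum_{s<t}j_s^2-o(n)$. For $t\ge\delta n/2$, this is at least a positive multiple of $n$.

By (R3), the squared area spanned by $z_t$ and $C_tz_t$ is $\Upsilon_t/n+o(1)$. Finally, $v_t=b_t\Psi_tz_t/(1+d_t|z_t|^2)$ and $\zeta_t=\Psi_tC_tz_t/\kappa_t$, and $\Psi_t$ has a bounded inverse. ∎

## D Proof of Lemma 3.3 (one plane per sample)

Take any sequence of regular streams and bounded vectors $u$. Constants here may depend on the bound for $|u|$. It suffices to prove the claim along a subsequence.

Put $\beta_t=\langle u,v_t^*\rangle=b_t\mathbb E(Qu)_t$ and $\gamma_t=\langle u,\zeta_t^*\rangle$, so that $\sum_t(\beta_t^2+\gamma_t^2)\le K$. List the indices as $t_1,t_2,\dots$ by decreasing $|\beta_t|$. Then $|\beta_{t_j}|\le K/\sqrt j$.

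Pass to a subsequence along which $(\beta,\gamma,\mu,\kappa)_{t_j}\to(\beta^j,\gamma^j,\mu^j,\kappa^j)$ for every $j$, allowing $\mu^j=\pm\infty$. We may also assume that
$$\big(\langle u,w_T^\circ\rangle,\ (h^\circ_{t_j}/\kappa_{t_j})_{j\ge1}\big)\ \Rightarrow\ \big(X,(G_j)_{j\ge1}\big)$$
in finite-dimensional distributions. These variables are $K$-Lipschitz in $g$, so their moments and exponential moments converge. By (11), $N_{t_j}$ converges jointly to $N^j=N_{\mu^j,\kappa^j}(G_j)$.

By (7) and the $L^4$ Poincaré inequality,
$$\mathbb E\max_t|(Qu)_t^\circ|^4\le KT\varepsilon_n^4\to0 .$$
Let $I_m=\{t_1,\dots,t_m\}$ and $X_m=\langle u,w_T^\circ\rangle-\sum_{t\in I_m}\beta_tN_t$. Its gradient is bounded by $K$, and (6) gives
$$\nabla^2X_m=\sum_r\sigma'''(h_r)\big[b_r(Qu)_r-\mathbf 1_{r\in I_m}\beta_r\big]Y_rY_r^\top-\sum_{t\in I_m}\beta_t\,\sigma''(h_t)^\circ\,\nabla^2h_t .$$
Thus $(\mathbb E\|\nabla^2X_m\|^4)^{1/4}\le K/\sqrt m+o(1)$ for fixed $m$.

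Apply (5) to any fixed linear combination of $X_m$ and finitely many $h_{t_j}$. Let $n\to\infty$ and then $m\to\infty$. A limit with zero variance is trivially Gaussian. We conclude that $X-\sum_j\beta^jN^j$ and the $G_j$ are jointly Gaussian.

By (R2), the $G_j$ are uncorrelated and hence independent. Each $N^j$ is orthogonal to every $G_i$, and $\mathrm{Cov}(X,G_j)=\gamma^j$. Therefore
$$X=X_0+\sum_j(\beta^jN^j+\gamma^jG_j),$$
where $X_0$ is a centered Gaussian independent of the $G_j$. It follows that
$$\log\mathbb Ee^X-\tfrac12\mathrm{Var}X=\sum_j\Lambda_{\mu^j,\kappa^j}(\beta^j,\gamma^j).$$
By (4), the indices outside $I_m$ contribute at most $K/\sqrt m$ to the sum in the lemma. That sum therefore has the same limit. ∎

## E Uniqueness of the planes

### E.1 A single plane

**Lemma E.1.** *Let $\mu,\mu'$ be finite and $\kappa,\kappa'>0$.*

*(i) $\Lambda_{\mu,\kappa}$ is not a sum of two functions of linearly independent linear forms.*

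*(ii) Suppose $\Lambda_{\mu,\kappa}=\Lambda_{\mu',\kappa'}\circ\mathcal A$ with $\mathcal A$ linear and invertible. Then $\kappa'=\kappa$, and there is a sign $\varsigma$ with $\mu'=\varsigma\mu$ and $\mathcal A(\beta,\gamma)=(\beta,\varsigma\gamma)$.*

*Proof.* Put $\tilde\gamma=\gamma-\beta\kappa\,\mathbb E\sigma''(\mu+\kappa G)$. A Gaussian shift shows that $\Lambda_{\mu,\kappa}$ differs by a polynomial of degree at most two from
$$M(\beta,\tilde\gamma)=\log\mathbb E\exp\big(\beta\,\sigma'(\mu+\kappa\tilde\gamma+\kappa G)\big).$$
Since $0<\sigma'\le\sigma'(0)$, the function $M$ grows at most linearly and vanishes exactly on $\beta=0$. Since $\sigma'$ vanishes at infinity and $G$ has Gaussian tails,
$$M_\infty(\beta,\tilde\gamma):=\lim_{r\to\infty}\frac{M(r\beta,r\tilde\gamma)}r=\beta\,\sigma'(0)\,\mathbf 1\{\beta>0,\ \tilde\gamma=0\}.$$

(i) Otherwise $\partial_1\partial_2M$ is constant for two independent directions. The second derivatives of $M$ at $(0,\tilde\gamma)$ tend to zero as $\tilde\gamma\to\infty$, so the constant is zero. Hence $M_\infty(\xi_1+\xi_2)=M_\infty(\xi_1)+M_\infty(\xi_2)$ for all $\xi_1,\xi_2$ on the two lines.

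If neither line is the $\beta$-axis, this gives $M_\infty\equiv0$. If one is, take $\xi_1=(1,0)$ and $\xi_2\ne0$ to get $0=\sigma'(0)$. Both are false.

(ii) Write $\mathcal A$ in the shifted coordinates. Then $M-M'\circ\mathcal A$ is a polynomial that grows at most linearly and vanishes at $0$. It is therefore linear, and equals $M_\infty-M_\infty'\circ\mathcal A$. This vanishes off two rays, so it is zero.

Comparing zero sets shows that $\mathcal A$ preserves the axis $\beta=0$. Comparing $M_\infty$ with $M'_\infty$ shows that it fixes $(1,0)$. Thus $\mathcal A=\mathrm{diag}(1,\varsigma)$ for some real $\varsigma$.

Laplace transforms determine laws, and $\sigma'$ is an injective function of the absolute value. So for every $\tilde\gamma$,
$$|\mu+\kappa\tilde\gamma+\kappa G|\overset d=|\mu'+\kappa'\varsigma\tilde\gamma+\kappa'G| .$$
The second and fourth moments give $\kappa=\kappa'$ and $|\mu+\kappa\tilde\gamma|=|\mu'+\kappa\varsigma\tilde\gamma|$. Hence $\varsigma=\pm1$ and $\mu'=\varsigma\mu$. Since $\sigma''$ is odd, $\mathcal A$ has the same form in the original coordinates. ∎

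### E.2 Matching two streams

Let $S,S'$ be as in Proposition 3.4. Primes on stream quantities refer to $S'$. The marginals are uniformly sub-Gaussian, so $\mathsf d\to0$ has two consequences. The left sides in Lemma 3.3 differ by $o(1)$ for bounded $u\perp\Xi$, and
$$\|P_\perp(C_T-C_T')P_\perp\|\to0. \tag{12}$$

**Lemma E.2.** *After sign flips in $S'$, there are a permutation $\pi$ and a set $\mathcal G$ of $T-o(n)$ indices such that, uniformly in $t\in\mathcal G$,*
$$|v_t-v'_{\pi(t)}|+|\zeta_t-\zeta'_{\pi(t)}|+|\mu_t-\mu'_{\pi(t)}|+|\kappa_t-\kappa'_{\pi(t)}|\to0 .$$

*Proof.* Call $t$ *exceptional* if $|v_t^*-v_t|+|\zeta_t^*-\zeta_t|>\varepsilon_n^{1/2}$. By Lemma 3.2(c), each stream has $o(n)$ exceptional indices.

Fix $\eta>0$. We claim that every nonexceptional, $\eta$-nondegenerate $t$ has a partner in $S'$ whose quadruple $(v^*,\zeta^*,\mu,\kappa)$ agrees with that of $t$ up to $o(1)$, uniformly in $t$. A common sign on $\zeta^*$ and $\mu$ is allowed.

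Suppose a sequence $\mathbf t=(t_n)$ violates the claim along a subsequence. Take a free ultrafilter on that subsequence. Let $\mathcal H$ be the Hilbert space of bounded sequences $u_n\in\mathbb R^n$, with the limiting inner product, modulo null sequences.

Each index sequence $\mathbf s$, modulo the ultrafilter, gives limiting parameters and a subspace $\mathcal P_{\mathbf s}=\mathrm{span}(v^*_{\mathbf s},\zeta^*_{\mathbf s})\subset\mathcal H$. By (R2), these subspaces are orthogonal to each other and to $\Xi$. The same holds for the $\mathcal P'_{\mathbf s}$. Lemma 3.3 and the tail bound from (4) give, for every $u\in\mathcal H$,
$$\mathcal K(u):=\sum_{\mathbf s}\Lambda_{\mu_{\mathbf s},\kappa_{\mathbf s}}\big(\langle u,v_{\mathbf s}^*\rangle,\langle u,\zeta_{\mathbf s}^*\rangle\big)=\sum_{\mathbf s}\Lambda_{\mu'_{\mathbf s},\kappa'_{\mathbf s}}\big(\langle u,v_{\mathbf s}'^*\rangle,\langle u,\zeta_{\mathbf s}'^*\rangle\big).$$
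By Bessel's inequality, both sums can be differentiated twice termwise. The Hessian of $\mathcal K$ is thus block diagonal for both families of subspaces.

The space $\mathcal P=\mathcal P_{\mathbf t}$ has dimension two. For $u\in\mathcal P$, the operator $\nabla^2\mathcal K(u)$ is supported on $\mathcal P$, because every other term has zero Hessian at the origin. By Lemma E.1(i), these operators have no common eigenvector in $\mathcal P$. In particular, their ranges span $\mathcal P$.

The orthogonal projector onto any $\mathcal P'_{\mathbf s}$ commutes with all of them. It therefore preserves $\mathcal P$ and restricts to $0$ or to the identity. It cannot restrict to $0$ for every $\mathbf s$, since the Hessians would then vanish. Hence $\mathcal P=\mathcal P'_{\mathbf s}$ for some $\mathbf s$.

Restricting $\mathcal K$ to $\mathcal P$ equates the two profiles, so $\mu'_{\mathbf s}$ is finite. Lemma E.1(ii) shows that $\mathbf s$ is a partner of $\mathbf t$. This contradiction proves the claim.

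Let $\eta\to0$ slowly and use Lemma 3.2(d). Then all but $o(n)$ indices have partners. Distinct indices have distinct partners, because their vectors $\zeta^*$ are nearly orthogonal and have norm at least $1/K$. Discard the indices with exceptional partners, and extend the matching to a permutation.

Finally, flipping a sample reverses its $\zeta$ and $\mu$, fixes its $v$ and $\kappa$, and affects no other index. This removes the signs. ∎

## F Proof of Proposition 3.4 (identifiability)

Apply Lemma E.2, and index each primed quantity by its partner. For example, $p'_t$ now means $p'_{\pi(t)}$. By (11), the numbers $\lambda_t$, $\nu_t$, $\mathbb E\sigma(h_t)$ and $\mathbb E\sigma'(h_t)$ also agree with their primed versions up to $o(1)$ on $\mathcal G$. Off $\mathcal G$ they are bounded.

**Step 1: a variance inequality.** Put $\Omega_{ts}=\nu_s\langle p_t,v_s\rangle^2$. We claim that
$$\frac{|p_t-p_t'|^2}{K}+\sum_{s<t,\ \pi(s)>\pi(t)}\Omega_{ts}\ \le\sum_{s>t,\ \pi(s)<\pi(t)}\Omega_{ts}+r_t, \tag{13}$$
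where $r_t\ge0$ and $\sum_tr_t=o(n)$. Write $\approx$ for equality up to errors whose absolute values sum over $t$ to $o(n)$. By (3),
$$(p_t-p_t')^\top B_t'(p_t-p_t')=p_t^\top B_t'p_t-2\kappa_t'\langle p_t,\zeta_t'\rangle+\kappa_t'^2\approx p_t^\top(B_t'-B_t)p_t .$$

Next we show that
$$p_t^\top(C_T-B_t)p_t\approx\sum_{s\ge t}\Omega_{ts},\qquad p_t^\top(C_T'-B_t')p_t\approx\sum_{\pi(s)\ge\pi(t)}\nu_s'\langle p_t,v_s'\rangle^2. \tag{14}$$
By (3) and Lemma 3.2(b), each error is a difference of two forms $q_t^\top Eq_t$. Here $q_t$ lists $\Psi_0^\top p_t$ and the $\langle p_t,v_s\rangle$, either for all $s$ or only for the predecessors of $t$. For the second relation, use $E',\Psi_0',v'_s$ and the order of $S'$.

A dyadic splitting shows that triangular truncation increases operator norms by a factor at most $K\log n$. So the matrix with rows $q_t$ has norm at most $K\log n$, while each row has norm at most $K$. Hence
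$$\sum_t|q_t^\top Eq_t|\le K\sqrt n\,\log n\,\|E\|_F=o(n),$$
which proves (14).

Since the matrix with rows $p_t$ is bounded,
$$\sum_{t,s}\big|\Omega_{ts}-\nu_s'\langle p_t,v_s'\rangle^2\big|\le K\sqrt n\,\Big(\sum_s\big|\sqrt{\nu_s}\,v_s-\sqrt{\nu_s'}\,v_s'\big|^2\Big)^{1/2}=o(n).$$
Finally, $p_t^\top C_Tp_t\approx p_t^\top C_T'p_t$, by (12) and $\sum_t|\Xi^\top p_t|^2\le K$. Subtract the two relations in (14) and use $B_t'\succeq I/K$ to obtain (13).

**Step 2: the order.** Remove $o(n)$ indices from $\mathcal G$, so that its members satisfy (R4) and $\max_{t\in\mathcal G}r_t\to0$. Fix $t_0\in\mathcal G$, and let $t$ minimize $\pi$ over $\mathcal G\cap[t_0,T)$.

Every index $s$ on the right side of (13) then lies outside $\mathcal G$. By Cauchy–Schwarz and (R4), that sum is at most $K(|\mathcal G^c|/n)^{1/2}=o(1)$. So the sum on the left side is $o(1)$ as well.

Fix $\delta>0$. By (8), (R4) and Lemma 3.2(d), there is $\eta>0$ such that $\Omega_{ts}\ge\eta/n$ for all but $\delta n$ indices $s<t$. Since $\delta$ is arbitrary,
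$$\#\{s<t:\pi(s)>\pi(t)\}=o(n).$$
Counting the successors of $t$ in $S'$ gives $T-\pi(t)\le T-t+o(n)$. Hence, uniformly in $t_0\in\mathcal G$,
$$\pi(t_0)\ge\pi(t)\ge t-o(n)\ge t_0-o(n).$$
The displacements of a permutation sum to zero, so $\sum_t|\pi(t)-t|=o(n^2)$.

All but $o(n)$ indices therefore move by $o(n)$. The set $\mathcal I$ of pairs $(t,s)$ ordered differently by the two streams thus has size $o(n^2)$. By Cauchy–Schwarz, (R1) and (R4),
$$\sum_{(t,s)\in\mathcal I}\big(\langle p_t,v_s\rangle^2+\langle z_t,z_s\rangle^2\big)\le K|\mathcal G^c|+K|\mathcal I|^{1/2}=o(n). \tag{15}$$
Summing (13) over $t$ now gives $\sum_t|p_t-p_t'|^2=o(n)$.

**Step 3: the inputs.** Telescoping gives $\Psi_t=I+\sum_{s\ge t}\lambda_sv_sz_s^\top$. Let $\mathbf p$ have rows $p_t$. Since $z_t=\Psi_t^\top p_t$,
$$(I-\mathsf M)Z=\mathbf p,\qquad \mathsf M_{ts}=\mathbf 1_{s\ge t}\,\lambda_s\langle p_t,v_s\rangle .$$
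Likewise $(I-\mathsf M')Z'=\mathbf p'$, with the indicator $\mathbf 1_{\pi(s)\ge\pi(t)}$. Step 2, Lemma 3.2(a) and (15) give $\|\mathsf M-\mathsf M'\|_F=o(\sqrt n)$.

Recall that $d_s=b_s\lambda_s$, and put $U_{ts}=\mathbf 1_{s\ge t}\,d_s\langle z_t,z_s\rangle$. By (R1), $\|U\|\le K$. For $s\ge t$ we have $\mathsf M_{ts}=d_sz_t^\top\Psi_{s+1,t}^{-1}z_s$ and
$$I=\Psi_{s+1,t}^{-1}+\sum_{r=t}^sd_r\Psi_{r+1,t}^{-1}z_rz_r^\top .$$
Multiplying by $z_t^\top$ on the left and $d_sz_s$ on the right gives $U=\mathsf M+\mathsf MU$. So $(I-\mathsf M)^{-1}=I+U$, and
$$\|Z-Z'\|_F\le\|I+U\|\,\big(\|\mathbf p-\mathbf p'\|_F+\|\mathsf M-\mathsf M'\|_F\|Z'\|\big)=o(\sqrt n).$$

**Step 4: the labels.** Let $\ell_t=\langle p_t,v_t\rangle=b_t|z_t|^2/(1+d_t|z_t|^2)$. Then
$$b_t|z_t|^2=\frac{\ell_t}{1-\lambda_t\ell_t},\qquad 1-\lambda_t\ell_t=\frac1{1+d_t|z_t|^2}\ge\frac12 .$$
The same holds in $S'$, so $|b-b'|=o(\sqrt n)$. Since $y_t=\mathbb E\sigma(h_t)+b_t/c$, we get $|y-y'|=o(\sqrt n)$.

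**Step 5: the flow.** We have $h^\circ=Zg+L\varphi$ and $\Phi_S^\circ(g)=g+Z^\top\varphi$. The same holds for $S'$, with $L'_{ts}=\mathbf 1_{\pi(s)<\pi(t)}\langle z_t',z_s'\rangle$. Step 3 and (15) give $\|L-L'\|_F=o(\sqrt n)$. Subtracting,
$$h'^\circ-h^\circ=(Z'-Z)g+(L'-L)\varphi+L'(\varphi'-\varphi).$$
The parameters $b_t$, $\mu_t$ and $\mathbb E\sigma'(h_t)$ agree up to $o(1)$ outside $o(n)$ indices. Hence
$$|\varphi_t'-\varphi_t|\le c_*|h_t'^\circ-h_t^\circ|+\tilde r_t,$$
where $\tilde r$ does not depend on $g$ and $|\tilde r|=o(\sqrt n)$. Lemma B.1, applied in the order of $S'$, gives
$$|\Phi_{S'}^\circ(g)-\Phi_S^\circ(g)|\le K\big(|(Z'-Z)g|+|(L'-L)\varphi|+|(Z'-Z)^\top\varphi|+|\tilde r|\big).$$
Square and average over the $g_i$. By the second-moment hypothesis, the result is at most
$$K\big(\|Z-Z'\|_F^2+\|L-L'\|_F^2+|\tilde r|^2\big)=o(n). \qquad ∎$$

## G Finite width

### G.1 Proof of Theorem 3.1

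Assume $k\ge n$, and condition on a regular training stream $S$ (Lemma B.2). The vectors $g_i=w_{i,0}$ are independent standard Gaussians.

**Step 1: coupling.** Let $\chi_t=\frac1k\sum_i\sigma(h_t(g_i))-\mathbb E\sigma(h_t)$. The norm $|\chi|$ has mean at most $K\sqrt{n/k}$ and is $K/\sqrt k$-Lipschitz in $(g_i)$. So $|\chi|\le K\sqrt{n/k}$ with probability $1-o(1)$.

Compare (1) with the $k$ copies of (2) started at the $g_i$, using the root-mean-square norm over neurons. At time $t$, the coefficients of $z_t$ differ by at most $c_*$ times the difference of the preactivations, plus $K|\chi_t|$. Lemma B.1 gives $\sum_t(ce_t+b_t)^2\le K|\chi|^2$. Applying it again to each neuron gives
$$\max_i|w_{i,T}-\Phi_S(g_i)|\le K\sqrt{n/k}.$$

**Step 2: sampling.** Each of the following holds with probability $1-o(1)$ [22].

- The empirical and true laws of $\Phi_S^\circ(g)$ differ by at most $K\sqrt{n/k}$ on every half-space. This is the Vapnik–Chervonenkis bound combined with bounded differences.
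- The empirical mean of the $\Phi_S^\circ(g_i)$ has norm at most $K\sqrt{n/k}$, by Gaussian concentration.
- The empirical second-moment matrix of the sub-Gaussian vectors $(g_i,\varphi(g_i))$ has norm at most $K$.

Moving every point by at most $r$ changes a Lévy distance by at most $r$. Hence $\mathsf d(\hat\rho,\rho_S)\le K\sqrt{n/k}$. By the choice of $S'$,
$$\mathsf d(\rho_{S'},\rho_S)\le K/\sqrt{\alpha_0}.$$

**Step 3: conclusion.** For every $\delta'>0$ there are $\epsilon>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\mathsf d(\rho_S,\rho_{S'})\le\epsilon$, then both error quantities in Proposition 3.4 are at most $\delta'n$. Otherwise a sequence of counterexamples would contradict that proposition. Choose $\alpha_0\ge\max(1,K^2/\epsilon^2)$. This controls the inputs, the labels and the order.

For the initialization, $\Phi_{S'}^{-1}$ is $K$-Lipschitz, so
$$\sqrt n\,|f'_{i,0}-f_{i,0}|\le K|\tilde w_i-\Phi_{S'}^\circ(g_i)|\le K\big(1+|\Xi^\top\Phi_S^\circ(g_i)|+|\Phi_S^\circ(g_i)-\Phi_{S'}^\circ(g_i)|\big).$$
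The middle term has bounded mean square by Step 2. Hence $\|F_0'-F_0\|_F^2/k\le K\delta'+o(1)$. Take $\delta'$ small enough. ∎

### G.2 Proof of Proposition 3.5

Let $W$ have rows $w_{i,T}$, and condition on a stream satisfying (R1). Each step of (1), as a map of $\mathbb R^{kn}$, is the identity plus a perturbation. The perturbation has Lipschitz constant at most $\vartheta=(1+c_*)/2$, and its Jacobian has rank at most $k$. So the step is a diffeomorphism with determinant at least $(1-\vartheta)^k$.

The conditional density of $W$ is therefore at most $(2\pi)^{-kn/2}(1-\vartheta)^{-kT}$. Also $\mathbb E\|W\|_F^2\le Kkn$, since $|w_{i,T}-w_{i,0}|\le K\|Z\|\sqrt T$. Hence the conditional law of $W$ has relative entropy at most $Kkn$ with respect to the standard Gaussian.

Let $\tilde W$ equal $W$ on (R1), and an independent standard Gaussian matrix otherwise. The samples are independent, so the mutual informations satisfy
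$$\sum_tI(x_t;\tilde W)\le I(S;\tilde W)\le Kkn .$$
For fixed unit vectors, $\mathbb E\exp(\max_j\langle u_j,x\rangle^2/4)\le\sqrt2\,T$. The Donsker–Varadhan inequality then gives
$$\tfrac14\,\mathbb E\max_j\langle u_j(\tilde W),x_t\rangle^2\le I(x_t;\tilde W)+\log(\sqrt2\,T).$$
Sum over $t$ and divide by $nT$. Replacing $\tilde W$ by $W$ costs $o(1)$ by Cauchy–Schwarz, because (R1) fails with probability $o(1)$. ∎
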